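# Bayesian Feature Selection with Low-Leverage Features via Reweighted Ridge Regression, Down to Exponentially Small Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian feature selection ranks $p$ variables by their posterior probabilities of relevance, each a sum over $2^p$ models. For L2 penalized linear regression with $n$ samples, Fisher and Mehta approximated these probabilities by an expansion that requires a very large penalty $\lambda$. We show that when $p\gg n$ the features can supply the missing regularization themselves. Let $\pi\le1/2$ be the prior probability of relevance, and suppose that the largest ridge leverage score $\ell$ of the design $X$ is at most a small constant over $\log(2n\kappa/\pi)$, where $\kappa=1+\|X\|^2/\lambda$. Then, for every response, one convex minimization in $n$ variables gives all $p$ posterior probabilities with errors that sum to $O(n\sqrt\ell)$. For a flat prior and unit-variance Gaussian features whose covariance eigenvalues are bounded below, with $n\log p\ll p\le e^n$, we have $\ell=O(n/p)$. The feature selection path is then determined for every response down to $\lambda=4^{-(1+o(1))p/n}$, and this exponent is sharp. Finally, if $\ell$ is polylogarithmically small and the response follows the model, then with high probability the Bayes factor of every feature is given by its linear mixed model association statistic.

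## I. Introduction

Regression problems in genomics routinely have many more candidate variables than observations. An expression study may record tens of thousands of genes in a few hundred individuals, with the aim of finding those that matter for a trait. The Bayesian approach gives each feature a prior probability $\pi$ of being relevant. It gives the relevant coefficients a Gaussian prior, whose precision $\lambda$ acts as an L2 penalty, and reports the posterior probability of relevance of each feature. These probabilities are usually estimated by Monte Carlo simulation [2].

Fisher and Mehta [1] sought a deterministic way to compute the *feature selection path*, that is, all of these probabilities as functions of $\lambda$, when $p\gg n$. Their Bayesian Ising Approximation (BIA) expands the log posterior to second order in $1/\lambda$. They estimated that it breaks down at $\lambda^*=n(1+pr)$, where $r$ is the root mean square correlation between features, and identified $\lambda^*$ with the end of the strongly regularized regime. In their soybean data $\lambda^*\approx1.65\times10^6$, and all the computed probabilities lay within $0.001$ of $1/2$. What the posterior does on the rest of the path was left open.

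Later rigorous work addresses other regimes.

- Yang, Wainwright and Jordan [3] prove rapid mixing of a Markov chain when the posterior concentrates on a sparse model.
- Montanari and Wu [4] sample under a spectral condition, which for random designs holds when $n/p$ exceeds a constant.
- Kumar, Sarkar, Tian and Zhu [5] sample at any noise level, for nearly isometric designs and priors that expect far fewer than $n$ relevant features.
- Variational approximations have been justified to leading order in the normalizing constant under a mean field condition [6], and for independent Gaussian designs with $p$ proportional to $n$ [7].

We know of no earlier result that resolves the posterior probabilities for $p\gg n$, correlated designs, small penalties and arbitrary responses at once.

Here we give such a result for priors that expect many more than $n$ relevant features, including the flat prior of [1]. The small parameter is the *leverage* of a single feature against the background formed by all the features. It can be of order $n/p$ at every penalty, even when the features are strongly correlated. When it is small, the posterior probabilities follow from a reweighted ridge regression (Theorem 1). For Gaussian designs this description passes through $\lambda^*$ unchanged and first fails at an exponentially small penalty, which we locate (Theorem 2). In the constant correlation model of [1] with $p\ge n^2$, the new part of the path identifies $\tilde p$ relevant features once $n\gg\tilde p\log p$ (Proposition 3).

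Several of the underlying ideas are old. Treating many small effects as one Gaussian effect is the basis of linear mixed models in genetics [8, 9], and a related Gaussian replacement is used for posterior marginals in [10]. The link between these priors and generalized ridge regression appears in [11], and the role of models with more than $n$ features when $p\gg n$ is studied in [12]. Our convex problem is a saddlepoint equation in the sense of Daniels [13]. Its dual form is the one used in Boolean relaxations of sparse regression [14], and ridge leverage scores come from matrix sampling [15]. What we add is control of the error for *every* response. An unfavorable response can move the posterior onto models of exponentially small prior probability, so concentration under the prior is not enough.

Section II fixes the model. Section III states the approximation and its error. Section IV treats (A) correlated Gaussian features, (B) polygenic traits and (C) arbitrary designs. The proofs are in the Appendix.

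## II. Bayesian Linear Regression

Let $y=X\beta+\eta$, where $X$ is an $n\times p$ matrix with nonzero columns $x_1,\dots,x_p$ and $\eta\sim\mathcal N(0,\sigma^2I)$. The indicators $\gamma_j\in\{0,1\}$ are independent under the prior, with mean $\pi\in(0,1/2]$. We set $\beta_j=0$ if $\gamma_j=0$ and take $\beta_j\sim\mathcal N(0,\sigma^2/\lambda)$ otherwise. The variance has the prior $d\sigma^2/\sigma^2$. For $\pi=1/2$ this is the model of [1] with $a_0=b_0=0$. We do not need the data to be standardized.

For $t\in[0,1]^p$ put
$$M_t=\lambda I+\sum_jt_jx_jx_j^T.$$
Integrating out $\beta$ and $\sigma^2$ gives, for $y\ne0$,
$$P(\gamma\,|\,y)\propto\pi^{|\gamma|}(1-\pi)^{p-|\gamma|}\mathcal L(\gamma),\qquad\mathcal L(t)=(\det M_t)^{-1/2}\,(y^TM_t^{-1}y)^{-n/2},\tag{1}$$
where $|\gamma|=\sum_j\gamma_j$. We want the marginals $P_j=P(\gamma_j=1\,|\,y)$. A log Bayes factor $b$ is converted to a probability by
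$$S(b)=\frac{\pi e^b}{1-\pi+\pi e^b}.$$

## III. The Ridge Approximation

### A. The Small Leverage Regime

The prior mean of $M_\gamma$ is $V=\lambda I+\pi XX^T$. Define
$$\ell_j=x_j^TV^{-1}x_j,\qquad\ell=\max_j\ell_j,\qquad\kappa=1+\|X\|^2/\lambda,$$
where $\|\cdot\|$ is the operator norm. Since $\sum_j\pi\ell_j\le n$, the average leverage is at most $n/(\pi p)$ for every design and every penalty. Our assumption is
$$\ell\,\log(2n\kappa/\pi)\le c_0,\tag{2}$$
where $c_0>0$ is a small absolute constant. It does not involve $y$. If it holds at one penalty, it holds at all larger ones.

Let $w$ be the minimizer, over the half-space $y\cdot w>0$ of $\mathbb R^n$, of the strongly convex function
$$U(w)=\frac\lambda2|w|^2+\sum_j\log\!\left(1-\pi+\pi e^{(x_j\cdot w)^2/2}\right)-n\log(y\cdot w).\tag{3}$$
Set
$$u_j=x_j\cdot w,\qquad q_j=S(u_j^2/2),\qquad k_j=x_j^TM_q^{-1}x_j.$$
The approximation is
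$$\hat P_j=S\!\left(\frac{u_j^2-k_j}{2}\right).\tag{4}$$

The stationarity condition for (3) is $M_qw=ny/(y\cdot w)$. Thus $w$ is proportional to the residual of a ridge regression in which feature $j$ has penalty $\lambda/q_j$, normalized so that $w^TM_qw=n$.

Most $P_j$ are close to $\pi$, so the error has to be compared with the size of the two terms in (4). Put
$$e_j=q_ju_j^2+\pi\ell_j,\qquad N=\sum_je_j\le2n.$$
Since $q_j\ge\pi$ we have $k_j\le\ell_j$. Since $S'\le S$,
$$\pi-\tfrac12\pi\ell_j\le\hat P_j\le q_j\le\pi+\tfrac12q_ju_j^2.\tag{5}$$

**Theorem 1.** *Assume (2). For every $y\neq0$, the errors $\varepsilon_j=|P_j-\hat P_j|$ satisfy the following bounds, with an absolute constant $C$.*

*(a) Summed over the features,*
$$\sum_j\frac{\varepsilon_j^2}{e_j+\varepsilon_j}\le C\ell N,\qquad\text{and hence}\qquad\sum_j\varepsilon_j\le C\sqrt\ell\,N.$$

*(b) For each feature,*
$$\varepsilon_j\le C\left[(|u_j|+\sqrt{\ell_j})\sqrt{n\ell\,\ell_j}+n\ell\,\ell_j\right].$$

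*(c) If $Q$ is the law of independent indicators with means $q_j$, then*
$$\sum_\gamma\frac{P(\gamma\,|\,y)^2}{Q(\gamma)}\le e^{C\ell N}.$$

### B. Computing the Feature Selection Path

Each point of the path requires one minimization of (3). A gradient costs $O(np)$ operations. For $p\ge n$, a Newton step costs $O(n^2p)$, as does the evaluation of all the $k_j$ or $\ell_j$. No $p\times p$ coupling matrix is formed.

Part (c) allows the remaining error to be removed by importance sampling from $Q$. With $m$ draws, the self-normalized estimate of any $P_j$ has mean square error at most $4e^{C\ell N}/m$, by [16, Theorem 2.1]. The cost is polynomial whenever $n\ell=O(\log p)$.

### C. Remarks

For standardized data and $\lambda\to\infty$, the argument of $S$ in (4) is $\frac{n^2}{2\lambda}\left(r^2(y,x_j)-\frac1n\right)$ to leading order, where $r(y,x_j)$ is the Pearson correlation. This is the first order term of the BIA.

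To interpret Theorem 1, take $\pi=1/2$ and suppose that all the $\ell_j$ are of order $n/p$. Part (a) implies, for $\delta\le1$, that $\varepsilon_j\le\delta e_j$ for all but $O(n/\delta^2)$ of the $p$ features. Part (b) gives $\varepsilon_j\ll e_j$ whenever $1+u_j^2/\ell_j\gg n\ell$. This covers the strongly associated features, and it covers every feature if $p\gg n^2$.

Strong correlation does not in itself violate (2). Adding features, including copies of existing ones, can only lower the leverage of those already present.

## IV. Examples

### A. Correlated Gaussian Features

For Gaussian designs we can determine where the regime of Theorem 1 ends. Define
$$\lambda_0=p^{-10},\qquad\lambda_c=(1-\pi)^{2p/n},$$
so that $\lambda_c=4^{-p/n}$ for the flat prior.

**Theorem 2.** *Fix $\pi$, $\rho>0$ and $\alpha\in(0,1)$. Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, with $\Sigma_{jj}=1$ and $\Sigma\succeq\rho I$. Let $n\to\infty$ with $p/(n\log p)\to\infty$ and $\log p\le n$. With probability tending to one, the following statements hold.*

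*(i) We have $\ell=O(n/p)$ for all $\lambda>0$. For all $y\ne0$ and all $\lambda\ge\lambda_0$, condition (2) holds and $\sum_j|P_j-\hat P_j|=O(n\sqrt{n/p})$.*

*(ii) For all $y\ne0$ and all $\lambda\in[\lambda_c^{1-\alpha},\lambda_0]$, we have $\sum_j|P_j(\lambda)-P_j(\lambda_0)|=O(p^{-2})$.*

*(iii) For $y=x_1$ and all $\lambda\le\lambda_c^{1+\alpha}$, we have $\sum_jP_j\le2n+o(1)$, whereas $\sum_j\hat P_j\ge\pi p-n/2$.*

Thus (4), held constant below $\lambda_0$, describes the path for every response until $\lambda$ reaches $\lambda_c^{1+o(1)}$. Below that point, a noiseless response can make the posterior collapse onto small models. Part (iii) also shows that the factor $\log\kappa$ in (2) cannot be replaced by one of smaller order.

The part of the path below $\lambda^*$ is statistically useful. Consider the constant correlation model of [1], now with a correlation that does not shrink as $p$ grows.

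**Proposition 3.** *Fix $r\in(0,1)$ and $\omega\ge0$, and let $\pi=1/2$. Let the rows of $X$ be independent $\mathcal N(0,(1-r)I+r\mathbf 1\mathbf 1^T)$, and let $y=\sum_{j\le\tilde p}x_j+\eta$ with $\tilde p\ge1$ and independent $\eta\sim\mathcal N(0,\omega^2I)$. Suppose that $p\ge n^2$ and $n/(\tilde p\log p)\to\infty$. With probability tending to one, for all $\lambda\in[\lambda_0,p]$, the $\tilde p$ relevant features have the $\tilde p$ largest posterior probabilities.*

This range lies far below $\lambda^*$, which is of order $np$ here. At the other end of the path, features are ranked by marginal correlation. The formulas of [1] give a gap of only $O(1/\tilde p)$ between the marginal correlations of relevant and irrelevant features. That gap is smaller than the sampling noise $n^{-1/2}$ once $\tilde p\gg\sqrt n$.

### B. Polygenic Traits

The linear mixed model association statistic [8], for a covariance proportional to $V$, is
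$$z_j=\frac{\sqrt n\;x_j^TV^{-1}y}{\sqrt{(x_j^TV^{-1}x_j)(y^TV^{-1}y)}}.$$
For a response generated by the model, possibly with some additional fixed effects, this statistic describes every feature and no minimization is needed.

**Theorem 4.** *Fix any design. Let $L\ge\log\frac{2np\kappa}{\pi\ell}$ satisfy $\ell L^3\le c_0$. Let $y=a+X\beta+\eta$, where $\beta$ and $\eta$ are drawn as in Section II with any fixed $\sigma>0$, and $a$ is a fixed vector with $\lambda\,a^TV^{-1}a\le\sigma^2L$. With probability at least $1-e^{-L}$, for all $j$ simultaneously, $z_j^2\le CL$ and*
$$\log\frac{P_j}{1-P_j}-\log\frac\pi{1-\pi}=\frac{\ell_j}2\left(z_j^2-1+O\big(\sqrt{\ell L^3}\big)\right),\tag{6}$$
*with absolute constants.*

Ranking by $\ell_j(z_j^2-1)$ therefore reproduces the exact Bayesian ranking, apart from near ties. Equation (6) also gives $P_j=\pi(1+O(\ell L))$. In this setting, probabilities close to the prior value result from small leverage, and they occur even for independent features and small penalties.

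### C. Arbitrary Designs

A design that violates (2) can be repaired by setting aside some features, without looking at $y$. Fix $0<t\le c_0/\log(2n\kappa/\pi)$. While some feature has leverage above $t$, computed from the features that remain, move it to a set $\mathcal C$.

**Corollary 5.** *For every design, $|\mathcal C|\le n\log\kappa/(\pi t)$. For every $y\ne0$ and every value of $(\gamma_j)_{j\in\mathcal C}$, Theorem 1 holds for the conditional posterior of the remaining features, with $\ell\le t$ and with $\lambda I$ replaced by $\lambda I+\sum_{j\in\mathcal C}\gamma_jx_jx_j^T$.*

For the flat prior and the largest permitted $t$, this sets aside $O(n\log^2(2n\kappa))$ features. It is a rigorous counterpart of the two-stage procedure proposed in [1], although the sum over the indicators in $\mathcal C$ remains to be done.

## V. Discussion

For designs of small leverage, the scale $\lambda^*$ marks the failure of a power series, and one formula describes the posterior on both sides of it. The reason is that the posterior keeps enough features in the model to regularize each other, whatever the response. For Gaussian designs this mechanism persists until the penalty is exponentially small in $p/n$.

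The results have limits. When $\lambda$ is small and $X$ has rank $n$, condition (2) requires $\pi p$ to exceed $n$ by a logarithmic factor, so very sparse priors are not covered. We have not optimized the constants or tested the method on data. We also do not know whether the rate $\sqrt\ell$ in Theorem 1(a) can be improved to $\ell$.

## VI. Appendix

### A. Preliminaries

We prove Theorem 1 with $\lambda I$ replaced by any matrix $\Lambda\succeq\lambda I$ in $M_t$ and $V$, and with $\frac12w^T\Lambda w$ as the first term of (3). The definition of $\kappa$ is unchanged. Constants are absolute except in Section VI E, and $c_0$ is taken sufficiently small. Posterior expectations are written $\langle\cdot\rangle$.

Put $v_j=V^{-1/2}x_j$ and $A_t=V^{-1/2}M_tV^{-1/2}$. Since $\Lambda\preceq M_t\preceq\kappa\Lambda$, for all $t,t'\in[0,1]^p$ we have
$$|v_j|^2=\ell_j,\qquad\sum_j\pi v_jv_j^T\preceq I,\qquad M_t\preceq\kappa M_{t'}.\tag{S1}$$
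Let $\tau=e^{-1/(30\ell)}$. Condition (2) makes $\ell$ small and gives
$$2n\kappa^2e^{-1/(24\ell)}\le\tau,\qquad n\kappa\tau\le\pi\ell^2\le\ell N.\tag{S2}$$

We use the matrix Chernoff bounds [17, Theorem 1.1]. Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\ell$, and let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EY$. For $\delta\in[0,1]$,
$$\Pr[\lambda_{\min}(Y)\le(1-\delta)\mu_-]\le de^{-\delta^2\mu_-/(2\ell)},\qquad\Pr[\lambda_{\max}(Y)\ge(1+\delta)\mu_+]\le de^{-\delta^2\mu_+/(3\ell)}.\tag{S3}$$
A deterministic positive semidefinite summand of any size is allowed, since it can be split into small pieces.

### B. The Posterior Regularizes Itself

Let $m(\gamma)$ be the number of eigenvalues of $A_\gamma$ below $1/2$. Call $\gamma$ *regular* if $m(\gamma)=0$, that is, if $M_\gamma\succeq V/2$.

Let $f$ equal $\log$ on $[1/2,\infty)$, and continue it along its tangent line on $(0,1/2)$. Then $0\le f'\le2$, and $f-\log$ is nonnegative and nonincreasing. Factor the determinant as
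$$(\det A_\gamma)^{-1/2}=e^{F(\gamma)}W(\gamma),\qquad F=-\tfrac12\operatorname{Tr}f(A_\gamma),\qquad W=\exp\left[\tfrac12\operatorname{Tr}(f-\log)(A_\gamma)\right].$$
Switching on $\gamma_j$ does not lower any ordered eigenvalue of $A_\gamma$, and it raises their sum by $\ell_j$. It therefore lowers $F$ by an amount in $[0,\ell_j]$ and does not increase $W$ or $m$. Since $A_\gamma\succeq I/\kappa$, we also have $1\le W\le\kappa^{m/2}$.

**Lemma 1.** *If the $\gamma_j$ are independent with means at least $3\pi/4$, then $\mathbb E[W^4\mathbf 1_{m\ge1}]\le\tau$.*

*Proof.* For $1\le i\le n$, let $A^{[i]}$ be the additive compound of a symmetric matrix $A$. It acts on the $i$th exterior power of $\mathbb R^n$, which has dimension at most $n^i$. It is linear in $A$, and its eigenvalues are the sums of $i$ eigenvalues of $A$ with distinct indices.

Hence $(v_jv_j^T)^{[i]}$ is positive semidefinite with norm $\ell_j$, while $\mathbb EA_\gamma^{[i]}\succeq\frac{3i}4I$. If $m\ge i$, then $\lambda_{\min}(A_\gamma^{[i]})<i/2$. By (S3) with $\delta=1/3$,
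$$\Pr[m\ge i]\le\big(ne^{-1/(24\ell)}\big)^i.$$
Multiply by $\kappa^{2i}$, sum over $i\ge1$, and use (S2). ∎

**Lemma 2.** *For every $y\ne0$, the posterior probability that $\gamma$ is irregular is at most $\tau$.*

*Proof.* Let $\tilde P$ be the distribution proportional to $P(\gamma\,|\,y)/W(\gamma)$. Its density with respect to the prior is proportional to $e^F(y^TM_\gamma^{-1}y)^{-n/2}$. The second factor is nondecreasing in $\gamma$. So under $\tilde P$, the probability that $\gamma_j=1$ given all the other indicators is at least $S(-\ell)\ge3\pi/4$.

By revealing the indicators one at a time, we can couple $\gamma\sim\tilde P$ with independent indicators $\gamma'\le\gamma$ of mean $3\pi/4$. Since $W\mathbf 1_{m\ge1}$ is nonincreasing and $W\ge1$, Lemma 1 gives
$$P(m\ge1\,|\,y)=\frac{\tilde{\mathbb E}[W\mathbf 1_{m\ge1}]}{\tilde{\mathbb E}W}\le\mathbb E\big[W(\gamma')\mathbf 1_{m(\gamma')\ge1}\big]\le\tau.\qquad∎$$

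### C. Comparison with Independent Indicators

The function $\Psi_t(h)=\frac12h^TM_th-n\log(y\cdot h)$ is minimized at
$$w_t=\frac{\sqrt n\,M_t^{-1}y}{\sqrt{y^TM_t^{-1}y}},$$
and its minimum is $-\frac n2\log(y^TM_t^{-1}y)$ plus a constant. Stationarity of (3) says that $w=w_q$. By convexity of $-\log$,
$$B(\gamma):=\Psi_\gamma(w)-\Psi_\gamma(w_\gamma)\ge\tfrac12(w_\gamma-w)^TM_\gamma(w_\gamma-w)\ge0.\tag{S4}$$
Now $\Psi_\gamma(w)$ equals $\frac12\sum_j\gamma_ju_j^2$ plus a constant. Therefore (1) can be written as
$$P(\gamma\,|\,y)=Q(\gamma)R(\gamma)e^{-B(\gamma)},\qquad R=\frac{e^FW}{Z},\qquad Z=\mathbb E_Q[e^{F-B}W].\tag{S5}$$
We also define $Y=(I+A_\gamma)^{-1}-(I+A_q)^{-1}$ and $\Phi(\gamma)=\operatorname{Tr}Y^2$.

**Lemma 3.** *We have $\mathbb E_QR^2\le e^{13\ell N}$. Each of $\langle B\rangle$, $\langle\Phi\rangle$ and the relative entropy $\mathrm{KL}(P\|Q)$ is at most $C\ell N$.*

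*Proof.* Suppose that a function $g$ changes by at most $a\ell_j\le1$ when $\gamma_j$ is flipped. Its Doob martingale under $Q$ has increments $(\gamma_j-q_j)d_j$, where $d_j$ depends on the earlier indicators and $|d_j|\le a\ell_j$. We have $e^x\le1+x+x^2$ for $|x|\le1$, and (5) gives $q_j\ell_j\le e_j$. Hence
$$\log\mathbb E_Qe^{g-\mathbb E_Qg}\le a^2\sum_jq_j\ell_j^2\le a^2\ell N.\tag{S6}$$

Next put $\Delta=M_\gamma-M_q$, so that $\mathbb E_Q\Delta=0$ and
$$M_\gamma^{-1}=M_q^{-1}-M_q^{-1}\Delta M_q^{-1}+M_q^{-1}\Delta M_\gamma^{-1}\Delta M_q^{-1}.$$
Using $\log x\le x-1$, we obtain
$$\mathbb E_QB=\frac n2\,\mathbb E_Q\log\frac{y^TM_\gamma^{-1}y}{y^TM_q^{-1}y}\le\frac12\,\mathbb E_Q\big[w^T\Delta M_\gamma^{-1}\Delta w\big].$$
For regular $\gamma$ we have $M_\gamma^{-1}\preceq2V^{-1}$. For every $\gamma$,
$$\Delta M_\gamma^{-1}\Delta=M_\gamma-2M_q+M_qM_\gamma^{-1}M_q\preceq2\kappa M_q.$$
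Lemma 1 applies to $Q$, because $q_j\ge\pi$. Therefore
$$\mathbb E_QB\le\sum_jq_j(1-q_j)u_j^2\ell_j+n\kappa\tau\le2\ell N.$$

Jensen's inequality and $W\ge1$ now give $Z\ge\exp(\mathbb E_QF-2\ell N)$. By Cauchy–Schwarz, (S6) with $g=4F$, and Lemma 1,
$$\mathbb E_QR^2\le e^{4\ell N}\,e^{8\ell N}\,(1+\tau)^{1/2}\le e^{13\ell N}.$$
Since $B\ge0$, Jensen's inequality yields
$$\mathrm{KL}(P\|Q)\le\log\mathbb E_QR^2\le13\ell N,\qquad\langle B\rangle\le\log\langle e^B\rangle=\log\mathbb E_QR\le7\ell N.$$

Finally, $Y=(I+A_\gamma)^{-1}(A_q-A_\gamma)(I+A_q)^{-1}$, so
$$\mathbb E_Q\Phi\le\mathbb E_Q\operatorname{Tr}(A_\gamma-A_q)^2\le\sum_jq_j\ell_j^2\le\ell N.$$
Flipping $\gamma_j$ changes $Y$ by a rank one matrix of norm at most $\ell_j$. As $\|Y\|\le1$, it changes $\Phi$ by at most $2\ell_j$. The entropy inequality and (S6) give
$$\langle\Phi\rangle\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\Phi\le18\ell N.\qquad∎$$

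Theorem 1(c) follows from (S5), $B\ge0$ and Lemma 3.

### D. The Marginal Probabilities

Let $b_j(\gamma)$ be the change in $\log\mathcal L$ when $\gamma_j$ goes from $0$ to $1$ with the other indicators fixed. Then $P_j=\langle S(b_j)\rangle$. Put $u_j(t)=x_j\cdot w_t$, $k_j(t)=x_j^TM_t^{-1}x_j$ and $\hat b_j=(u_j^2-k_j)/2$.

We have $\partial_j\log\mathcal L(t)=\frac12(u_j(t)^2-k_j(t))$. Cauchy–Schwarz and (S1) give $u_j(t)^2\le nk_j(t)\le n\kappa\ell_j$. So, for every $\gamma$,
$$|b_j(\gamma)|\le n\kappa\ell_j/2,\qquad|\hat b_j|\le n\kappa\ell_j/2.\tag{S7}$$

With $s=1-2\gamma_j$, $u=u_j(\gamma)$ and $k=k_j(\gamma)$, the rank one update formulas give
$$s\,b_j=-\frac12\log(1+sk)-\frac n2\log\left(1-\frac{su^2}{n(1+sk)}\right).$$
For regular $\gamma$ we have $u^2/n\le k\le2\ell_j$, and therefore
$$b_j=\tfrac12(u^2-k)+O\big(\ell_j(u^2+\ell_j)\big).\tag{S8}$$

Write $\delta_j=u_j(\gamma)-u_j$ and $H=A_\gamma^{-1}-A_q^{-1}$, so that $k_j(\gamma)-k_j=v_j^THv_j$. For regular $\gamma$, (S8) gives
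$$|b_j-\hat b_j|\le C\left[|u_j||\delta_j|+\delta_j^2+\sqrt{\ell_j}\,|Hv_j|+\ell_j(u_j^2+\ell_j)\right].\tag{S9}$$
Moreover $H=(I+A_\gamma^{-1})Y(I+A_q^{-1})$ and $A_q\succeq I$. Together with (S4), this shows that for regular $\gamma$,
$$(w_\gamma-w)^TV(w_\gamma-w)\le4B,\qquad\operatorname{Tr}H^2\le36\Phi.\tag{S10}$$
By Lemma 2, (S7) and (S2), irregular $\gamma$ contribute at most $\tau n\kappa\ell_j\le\pi\ell^2\ell_j$ to $\langle|b_j-\hat b_j|\rangle$.

*Proof of Theorem 1(b).* Since $S'\le1$, we have $\varepsilon_j\le\langle|b_j-\hat b_j|\rangle$. For regular $\gamma$, (S10) gives $\delta_j^2\le4\ell_jB$ and $|Hv_j|^2\le36\ell_j\Phi$. Insert these into (S9), and apply Cauchy–Schwarz, Lemma 3 and $N\le2n$. The last term of (S9) is absorbed because $|u_j|\le\sqrt{n\ell_j}$. ∎

*Proof of Theorem 1(a).* Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws, and set
$$D_j=\Big\langle\big[(\pi+\gamma_j)\delta_j^2+\pi|Hv_j|^2\big]\mathbf 1_{m=0}\Big\rangle+\mathrm{kl}(P_j\|q_j)+\ell^2e_j.$$
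By (S1), (S4) and (S10), the expression in square brackets sums over $j$ to at most $6B+36\Phi$ for regular $\gamma$. Since $Q$ is a product measure, $\sum_j\mathrm{kl}(P_j\|q_j)\le\mathrm{KL}(P\|Q)$. So Lemma 3 gives $\sum_jD_j\le C\ell N$. We claim that
$$\varepsilon_j\le C\big(\sqrt{e_jD_j}+D_j\big).\tag{S11}$$

Suppose first that $u_j^2>1$, so that $e_j\ge q_j$. The inequality $\mathrm{kl}(a\|b)\ge(a-b)^2/(2\max(a,b))$ gives
$$|P_j-q_j|\le\sqrt{2q_jD_j}+2D_j.$$
Also $|q_j-\hat P_j|\le q_j\ell/2\le\sqrt{e_jD_j}$. This proves (S11) in the first case.

Suppose now that $u_j^2\le1$, so that $\hat b_j\le1/2$. The function $b\mapsto S(\min(b,3))$ has Lipschitz constant at most $e^3\pi$. As $b_j$ does not depend on $\gamma_j$,
$$\varepsilon_j\le e^3\pi\langle|b_j-\hat b_j|\rangle+\langle S(b_j)\mathbf 1_{b_j>3}\rangle=e^3\pi\langle|b_j-\hat b_j|\rangle+\langle\gamma_j\mathbf 1_{b_j>3}\rangle.$$
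The first term obeys the bound in (S11), by (S9), Cauchy–Schwarz and $\pi(u_j^2+\ell_j)\le e_j$.

For the second term, if $\gamma$ is regular and $b_j>3$, then (S8) forces $|u_j(\gamma)|\ge2$, and so $\delta_j^2\ge1$. Such $\gamma$ contribute at most $D_j$. By (S7), $\mathbf 1_{b_j>3}\le n\kappa\ell_j$, so irregular $\gamma$ contribute at most $\tau n\kappa\ell_j\le\ell^2e_j\le D_j$. This proves (S11).

Considering $D_j\le e_j$ and $D_j>e_j$ separately, (S11) gives $\varepsilon_j^2/(e_j+\varepsilon_j)\le CD_j$. Summing proves the first bound. Cauchy–Schwarz then gives $(\sum_j\varepsilon_j)^2\le C\ell N(N+\sum_j\varepsilon_j)$, which implies the second. ∎

*Proof of Corollary 5.* Removing a feature of current leverage $\ell_j>t$ multiplies $\det(V/\lambda)$ by $1-\pi\ell_j\le e^{-\pi t}$. This determinant starts at most at $\kappa^n$ and never falls below $1$, which bounds $|\mathcal C|$.

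The conditional posterior has the form (1) with $\Lambda=\lambda I+\sum_{j\in\mathcal C}\gamma_jx_jx_j^T$. Replacing $\lambda I$ by $\Lambda$ can only lower the remaining leverages, and removing columns cannot increase $\kappa$. So (2) holds. ∎

### E. Gaussian Features and the Breakdown of the Approximation

Constants in this section may depend on the fixed parameters, and all events have probability tending to one. We use two facts about standard Gaussian matrices.

- The singular values of an $n\times d$ matrix, $d\ge n$, lie within $\sqrt n+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [18].
- For an $n\times2n$ matrix with $n\ge4$, and for $t\ge1$, the least singular value is at least $(n+1)/(e\sqrt{2n}\,t)$, except with probability $t^{-n}$ [19, Proposition 10.4].

*Proof of Theorem 2.* Write $X=X'+\sqrt\rho\,G$, with $G$ standard Gaussian and independent of $X'$. Let $\Pi$ project onto a $(p-n)$-dimensional subspace of $\ker X'$. Then
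$$XX^T\succeq X\Pi X^T=\rho\,G\Pi G^T\succeq\tfrac12\rho p\,I.$$
Chi-square tail bounds and $\log p\le n$ give $\max_j|x_j|^2\le8n$. Hence $\ell\le16n/(\rho\pi p)$ and $\|X\|^2\le p^2-1$. For $\lambda\ge\lambda_0$, the left side of (2) is $O(n\log p/p)=o(1)$. Theorem 1(a) now proves (i).

For any set $T$ of $2n$ columns, $X_T$ has the law of $G\Sigma_T^{1/2}$, with $G$ standard of size $n\times2n$. Take $t=p^3$ in the second fact, and take a union bound over at most $p^{2n}$ sets. This gives $X_TX_T^T\succeq p^{-6}I$ for all such $T$.

Call a model *large* if $|\gamma|\ge2n$ and *small* otherwise. Normalize $|y|=1$ and let $\lambda\le\lambda_0$. Large models satisfy $p^{-6}I\preceq M_\gamma\preceq p^2I$, and hence
$$p^{-4n}\le\mathcal L(\gamma)\le p^{4n}.\tag{S12}$$
Every model has $\mathcal L(\gamma)\le(p^2/\lambda)^{n/2}$. The small models have total prior mass at most $p^{2n}(1-\pi)^p=o(1)$.

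If $\lambda\ge\lambda_c^{1-\alpha}$, the posterior mass of the small models is therefore at most
$$2p^{7n}(1-\pi)^p\lambda^{-n/2}\le2p^{7n}(1-\pi)^{\alpha p}=e^{-\Omega(p)}.$$
For a large model, moving from $\lambda_0$ to $\lambda$ changes $M_\gamma$ by a factor $1+O(p^{-4})$ as a quadratic form. So it changes $\mathcal L(\gamma)$ by a factor $1+O(p^{-3})$. The two posteriors are within $O(p^{-3})$ in total variation, which proves (ii).

For (iii), let $y=x_1/|x_1|$, and note that $|x_1|\ge1$ with probability tending to one. The model containing only feature 1 has $\mathcal L=(1+|x_1|^2/\lambda)^{(n-1)/2}$. For $\lambda\le\lambda_c^{1+\alpha}$, its weight in (1) is at least
$$\pi(1-\pi)^p\lambda^{-(n-1)/2}\ge e^{\Omega(p)}.$$
By (S12), the large models have total weight at most $p^{4n}=e^{o(p)}$. Thus $\sum_jP_j\le2n+pe^{-\Omega(p)}$. The bound on $\sum_j\hat P_j$ follows from (5). ∎

*Proof of Proposition 3.* Theorem 2(i) applies, and $n\ell=O(1)$. Write $x_j=\sqrt r\,g_0+\sqrt{1-r}\,g_j$ with independent standard Gaussian vectors. Put $G=(g_1,\dots,g_p)$ and $\Gamma=rg_0g_0^T+(1-r)I$.

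Both $\|GG^T-pI\|$ and $|G\mathbf 1|$ are $O(\sqrt{np})$. So $XX^T=(1+O(\sqrt{n/p}))\,p\Gamma$ as quadratic forms.

By (5), the numbers $q_j-\pi\in[0,1]$ sum to at most $n/2$. They therefore form a convex combination of indicators of sets $T$ with $|T|\le n$. A union bound gives $\|G_T\|^2=O(n\log p)$ for all such sets, so $0\preceq M_q-V\preceq O(n\log p)\,\Gamma$. Since $p\ge n^2$, it follows that
$$M_q=\Big(1+O\big(\sqrt{\log p/n}\big)\Big)V_0,\qquad V_0=\lambda I+\tfrac p2\Gamma=a(I+bg_0g_0^T),$$
where $a\asymp p$ and $b\asymp1$ uniformly for $\lambda\le p$. Put $K=(I+bg_0g_0^T)^{-1}$. As $x_j^TV_0^{-1}x_j=O(n/p)$, Cauchy–Schwarz gives
$$u_j=\sqrt{\frac na}\left[\frac{x_j^TKy}{\sqrt{y^TKy}}+O\big(\sqrt{\log p}\big)\right].$$

Write $y=\tilde p\sqrt r\,g_0+\zeta$. Gaussian tail bounds give, uniformly in $j\ge1$,
$$|g_0|^2\asymp n,\qquad|\zeta|^2\asymp n\tilde p,\qquad g_0\cdot g_j=O\big(\sqrt{n\log p}\big),\qquad g_0\cdot\zeta=O\big(\sqrt{n\tilde p\log p}\big),$$
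$$g_j\cdot\zeta=\sqrt{1-r}\,n\mathbf 1_{j\le\tilde p}+O\big(\sqrt{n\tilde p\log p}\big).$$
Since $K=I-\Theta(1/n)g_0g_0^T$ and $Kg_0=\Theta(1/n)g_0$, we obtain
$$y^TKy\asymp n\tilde p,\qquad x_j^TKy=(1-r)n\mathbf 1_{j\le\tilde p}+O\big(\sqrt{n\tilde p\log p}\big).$$
Thus $u_j^2\asymp\frac np\cdot\frac n{\tilde p}$ for the relevant features, and $u_j^2=O(\frac np\log p)$ for the others.

All the $u_j$ are bounded, so (4) and Theorem 1(b) give
$$P_j-\tfrac12=\Theta(u_j^2)+O\big(|u_j|\sqrt{n/p}+n/p\big).$$
Because $n/\tilde p\gg\log p$, the two groups are separated. ∎

### F. The Mixed Model Formula

*Proof of Theorem 4.* Since $\pi\ell\le1$, we have $L\ge\log2$. So $\ell$ is small and $L$ is large.

First let $a=0$. Given $\gamma$, the response is $\mathcal N(0,\sigma^2M_\gamma/\lambda)$. Integrating out its length shows that $\theta=y/|y|$ has density $(\det M_\gamma)^{-1/2}(\theta^TM_\gamma^{-1}\theta)^{-n/2}$ with respect to the uniform law on the sphere. So (1) is the conditional law of the true $\gamma$ given $\theta$.

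By (S3), $\|A_\gamma-I\|\le\delta:=C\sqrt{\ell L}\le1/2$, except with probability $e^{-20L}$. Fix such a $\gamma$. Then $V^{-1/2}y$ is a positive multiple of $A_\gamma^{1/2}\xi$, with $\xi$ uniform on the unit sphere, and
$$u_j(\gamma)=\sqrt n\,v_j^TA_\gamma^{-1/2}\xi,\qquad\sqrt{\ell_j}\,z_j=\frac{\sqrt n\,v_j^TA_\gamma^{1/2}\xi}{|A_\gamma^{1/2}\xi|}.$$
For fixed $h$, we have $\Pr[\sqrt n|h\cdot\xi|>t|h|]\le2e^{-t^2/2}$. Apply this with $t=C\sqrt L$ to the $2p$ vectors $A_\gamma^{1/2}v_j$ and $(A_\gamma^{-1/2}-A_\gamma^{1/2})v_j$. Except with a further probability $e^{-20L}$, we obtain for all $j$
$$z_j^2\le CL,\qquad u_j(\gamma)^2=\ell_jz_j^2+O(\delta L\ell_j),\qquad k_j(\gamma)=\ell_j(1+O(\delta)).$$

Put $b_j^0=\ell_j(z_j^2-1)/2$. Let $\mathcal E$ be the event that $z_j^2\le CL$ and $|b_j(\gamma)-b_j^0|\le C\delta L\ell_j$ for all $j$. It depends only on $(\gamma,\theta)$, and by (S8) it fails with probability at most $2e^{-20L}$. Markov's inequality shows that $P(\mathcal E^c\,|\,y)\le e^{-10L}$ outside a set $\mathcal D$ of directions of probability at most $2e^{-10L}$.

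For $\theta\notin\mathcal D$, we have $z_j^2\le CL$, so every $b_j^0$ is small. Also $S'\asymp\pi$ on $[-1,1]$. Using (S7) and $z_j^2\le n$ on $\mathcal E^c$,
$$|P_j-S(b_j^0)|\le C\pi\delta L\ell_j+e^{-10L}n\kappa\ell_j\le C'\pi\delta L\ell_j.$$
Inverting $S$ gives (6) for every $y$ whose direction is outside $\mathcal D$.

Now allow $a\ne0$. For regular $\gamma$, the likelihood ratio of the shifted Gaussian to the unshifted one has second moment $\exp(\lambda a^TM_\gamma^{-1}a/\sigma^2)\le e^{2L}$. By Cauchy–Schwarz, the direction of the shifted response falls in $\mathcal D$ with probability at most
$$e^{-20L}+e^L\,(2e^{-10L})^{1/2}\le e^{-L}.\qquad∎$$

## References

1. C. K. Fisher and P. Mehta, Fast Bayesian feature selection for high dimensional linear regression in genomics via the Ising approximation, arXiv:1407.8187.
2. E. I. George and R. E. McCulloch, Variable selection via Gibbs sampling, *J. Amer. Statist. Assoc.* 88 (1993).
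3. Y. Yang, M. J. Wainwright and M. I. Jordan, On the computational complexity of high-dimensional Bayesian variable selection, *Ann. Statist.* 44 (2016).
4. A. Montanari and Y. Wu, Provably efficient posterior sampling for sparse linear regression via measure decomposition, arXiv:2406.19550.
5. S. Kumar, P. Sarkar, K. Tian and Y. Zhu, Spike-and-slab posterior sampling in high dimensions, arXiv:2503.02798; see also arXiv:2609.08873.
6. S. Mukherjee and S. Sen, Variational inference in high-dimensional linear regression, *J. Mach. Learn. Res.* 23 (2022).
7. M. Celentano, Z. Fan, L. Lin and S. Mei, Mean-field variational inference with the TAP free energy, arXiv:2311.08442.
8. H. M. Kang et al., Variance component model to account for sample structure in genome-wide association studies, *Nat. Genet.* 42 (2010).
9. X. Zhou, P. Carbonetto and M. Stephens, Polygenic modeling with Bayesian sparse linear mixed models, *PLoS Genet.* 9 (2013).
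10. W. van den Boom, G. Reeves and D. B. Dunson, Scalable approximations of marginal posteriors in variable selection, arXiv:1506.06629.
11. H. Ishwaran and J. S. Rao, Spike and slab variable selection: frequentist and Bayesian strategies, *Ann. Statist.* 33 (2005).
12. J. O. Berger, G. García-Donato, M. A. Martínez-Beneito and V. Peña, Bayesian variable selection in high dimensional problems without assumptions on prior model probabilities, arXiv:1607.02993.
13. H. E. Daniels, Saddlepoint approximations in statistics, *Ann. Math. Statist.* 25 (1954).
14. M. Pilanci, M. J. Wainwright and L. El Ghaoui, Sparse learning via Boolean relaxations, *Math. Program.* 151 (2015).
15. A. El Alaoui and M. W. Mahoney, Fast randomized kernel ridge regression with statistical guarantees, *NeurIPS* (2015).
16. S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, Importance sampling: intrinsic dimension and computational cost, *Statist. Sci.* 32 (2017).
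17. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
18. K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001).
19. N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).
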